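\documentclass{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,parskip}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\tOm}{\widetilde{\Omega}}
\title{Langevin Dynamics with Switched Noise:\\ Tight Bounds on the Value of Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Langevin dynamics for non-convex optimization when the noise is switched on and off by a rule that sees the iterates and may know the whole objective. Chen, Sekhari and Sridharan analyze such an algorithm, with the switch supplied by an oracle for a Lyapunov potential. We ask what this switch is worth.

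Suppose that some rule optimizes a smooth function on $\R^d$ in time $T$, the step size times the number of steps. We show that 1) a random annealing schedule, chosen without looking at the function, succeeds with probability $\exp(-\tO(d^{1/3}T))$, and 2) if the function is also Lipschitz with a Lipschitz Hessian, then $\exp(\tO(d^{1/4}T))$ queries suffice without the oracle. Both bounds depend only logarithmically on how often the rule switches. We also show that 3) both exponents are tight up to logarithms, the first even against schedules tuned to the function and the second against all black-box algorithms.
\end{abstract}

\section{Introduction}
We consider the task of reaching $\cA_\epsilon=\{w:F(w)\le\epsilon\}$, where $F:\R^d\to\R$ is non-convex with minimum value $0$. Gradient Langevin Dynamics (GLD) adds Gaussian noise to gradient descent. Noise helps the iterates leave poor regions and hinders them in good ones, so it is natural to add it only on some steps:
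\begin{equation}\label{eq:gld}
w_{t+1}=w_t-\eta\nabla F(w_t)+a_t\sqrt{2\eta/\beta}\,\varepsilon_t,\qquad a_t\in\{0,1\},\quad 0\le t<n.
\end{equation}
Here $\eta$ is the step size, $\beta$ is the inverse temperature, and $\varepsilon_t\sim\cN(0,I_d)$ is independent of the history $\cF_t$. We call $T=n\eta$ the \emph{horizon}.

\begin{definition}
A \emph{switching rule} is any $\cF_t$-measurable choice of the $a_t$. It may depend arbitrarily on $F$. It is \emph{state-dependent} if $a_t$ is a fixed function of $w_t$. A \emph{schedule} is a sequence $(a_t)$ fixed before the run.
\end{definition}

\citet{css} study functions admitting a Lyapunov potential $\Phi\ge0$ such that, outside $\cA_\epsilon$,
\begin{equation}\label{eq:loose}
\langle\nabla\Phi,\nabla F\rangle\ge F+\min\{0,\beta^{-1}\Delta\Phi\}.
\end{equation}
In words, at each point either gradient flow or the Langevin diffusion decreases $\Phi$. Their Algorithm~2 asks an oracle for $\Phi$ which case holds and switches the noise accordingly. Their Theorem~3.4 gives it a dimension-free rate. The oracle is available when $\Phi$ is a function of $F$, but in general it carries global information that a user does not have.

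This raises the question: \emph{what does it cost to do without the switch?} Guessing every $a_t$ costs a factor $2^n$, which blows up as $\eta\to0$. Exhaustive search costs $\exp(\tO(d))$ on a bounded region. We show that the true cost is a stretched exponential in $d$, with an exponent that depends on what replaces the switch.

\subsection{Our Contributions}
Suppose that some rule reaches $\cA_\epsilon$ within horizon $T$ with probability at least $1/2$.
\begin{enumerate}
\item Theorem~\ref{thm:A}: If $F$ is smooth, a universal random schedule succeeds with probability $\exp(-\tO(d^{1/3}T))$.
\item Theorem~\ref{thm:Alow}: There is such an $F$ on which every schedule, including one designed with full knowledge of $F$, succeeds with probability $\exp(-\Omega(d^{1/3}T))$.
\item Theorem~\ref{thm:B}: If $F$ is also Lipschitz with a Lipschitz Hessian and $\beta\ge d$, an algorithm using only $F$ and $\nabla F$ succeeds with $\exp(\tO(d^{1/4}T))$ queries. Corollary~\ref{cor:phi} applies this to \eqref{eq:loose}.
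\item Theorem~\ref{thm:Blow}: On this class, every algorithm needs $\exp(\tOm(d^{1/4}T))$ queries.
\end{enumerate}
Thus a rule may make arbitrarily many decisions per unit time, but together they are worth only $\tO(d^{1/4})$ bits. The function in item 2 belongs to the class in item 3, so restarting even the best schedule is provably a suboptimal substitute for feedback. Table~\ref{tab} summarizes the bounds.

\begin{table}[h]
\centering
\begin{tabular}{lccc}
\toprule
Substitute for the switch & Guessing each $a_t$ & Our upper bound & Our lower bound\\
\midrule
Restarts of a schedule & $T/\eta$ & $\tO(d^{1/3}T)$ & $\Omega(d^{1/3}T)$\\
Any black-box algorithm & $T/\eta$ & $\tO(d^{1/4}T)$ & $\tOm(d^{1/4}T)$\\
\bottomrule
\end{tabular}
\caption{The logarithm of the cost of matching a switching rule.}\label{tab}
\end{table}

We now compare these results with earlier work.
\begin{enumerate}
\item The classical theory of annealing concerns schedules on a fixed landscape \citep{hajek,hks}. State-dependent temperatures were proposed by \citet{fqg}. The closest work besides \citet{css} is \citet{gxz}. They show that the optimal temperature control is bang-bang, determined by the sign of the Laplacian of a value function. They point out that computing it needs global information and faces the curse of dimensionality; see \citet{wlwz} for numerical methods. To our knowledge, no earlier work bounds the advantage of such a control in terms of the dimension.
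\item Steering a particle by modulating its environment is an old idea in physics \citep{landauer,cdp}. Our hard instances are quantitative devices of this kind.
\item Our upper bounds cancel discretization errors by a change of measure, as in \citet{atw} and \citet{ac}. Theorem~\ref{thm:B} also uses the randomized midpoint of \citet{sl} and an integrated noise term as in stochastic Runge--Kutta schemes \citep{lwme}.
\item \citet{cclz} obtain high orders of accuracy with only a Lipschitz gradient, using cancellations at stationarity. A switched process has no stationary reference law. Our substitute, Lemma~\ref{lem:pack}, is a first-order estimate that holds for all schedules at once. It rests on the method of \citet{davies} and is in the spirit of the time reversal argument of \citet{lz}.
\end{enumerate}

\paragraph{Notation.} We write $|\cdot|$ for the Euclidean norm and $\tau_A$ for the first step at which \eqref{eq:gld} is in $A$. Throughout, $\eta\le1/2$, $T\ge1$, $0<\delta\le1/4$ and $\ell=\log(nd/\delta)$. The symbols $\tO,\tOm$ hide powers of $\ell$, and $c,C$ are positive absolute constants that may change between lines. We call $F$ \emph{smooth} if $\nabla F$ is $1$-Lipschitz. For a Lipschitz constant $L$, rescaling replaces $T$ by $LT$.

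\section{Feedback and Annealing Schedules}\label{sec:sched}
\subsection{Our Strategy}
This subsection is informal. For the upper bounds, we guess a description of the rule's decisions at time resolution $h$. This costs $\tO(1/h)$ bits per unit time. Simulating the run from that description leaves an error. An error of $B$ standard deviations of the remaining noise can be cancelled exactly by shifting that noise, at a cost of about $B^2$ in log-likelihood.

If we guess how many steps in each interval are noisy, then $B\approx h\sqrt d$. Balancing $1/h$ against $dh^2$ gives $d^{1/3}$. A general algorithm can also evaluate the gradient at a well-chosen intermediate point, which gives $B\approx h^{3/2}\sqrt d$ and hence $d^{1/4}$. Three issues need care. The description depends on the noise, the rule may turn the noise off for good, and the first estimate must hold with no third derivative.

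For the lower bounds, take $\beta=d$, so that each coordinate fluctuates by $d^{-1/2}$. The squared norm of a large group of coordinates then behaves like a piston: noise pushes it out, and the gradient pulls it in. In time $h$ the rule can move it by $h$, which can displace another coordinate by $h^2$. This stores a bit if $h^2\gg d^{-1/2}$, giving $d^{1/4}$ bits per unit time. Alternatively, the displacements can be summed into a score that grows at speed $h$. A schedule can fake that score only by guessing, at cost $1/h$, or through lucky noise, at cost $dh^2$.

\subsection{Results}
\begin{theorem}\label{thm:A}
There is a distribution $\mathsf S$ on schedules, depending only on $d,n,\eta$, such that for every smooth $F$, every $\beta$ and $w_0$, every Borel set $A$ and every switching rule,
\[
\P_{\mathrm{rule}}(\tau_A\le n)\le\exp\bigl(Cd^{1/3}T\ell^5\bigr)\,\P_{\mathsf S}(\tau_A\le n)+\delta .
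\]
\end{theorem}

The converse holds within a smaller class of functions.

\begin{definition}
A smooth $F\in C^2$ is \emph{regular} if $|\nabla F|\le1$ and $\|\nabla^2F(x)-\nabla^2F(x')\|_{\mathrm F}\le\sqrt d\,|x-x'|$ for all $x,x'$.
\end{definition}
The last condition, in Frobenius norm, holds whenever the Hessian is $1$-Lipschitz in operator norm.

\begin{theorem}\label{thm:Alow}
There is an absolute constant $\epsilon_0>0$ with the following property. Let $d\ge C$, $\beta=d$, $\eta=1/d$ and $C\log d\le T\le d^{1/3}$. There are a regular $F$ with minimum $0$ and a point $w_0$ such that:
\begin{enumerate}
\item a state-dependent rule reaches $\cA_{\epsilon_0}$ within $n$ steps with probability at least $0.99$;
\item every schedule does so with probability at most $\exp(-cd^{1/3}T)$, even if it may use any amplitudes $a_t\in[0,1]$.
\end{enumerate}
\end{theorem}

Replacing $F$ by $\lambda F(\cdot/\sqrt\lambda)$ and $\beta$ by $\beta/\lambda$ preserves smoothness and rescales the iterates. So for smooth functions, Theorem~\ref{thm:Alow} holds at every $\beta$, with tolerance $\epsilon=\epsilon_0d/\beta$.

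\section{Black-Box Rates Under Stronger Conditions}\label{sec:box}
An algorithm need not follow \eqref{eq:gld}. On regular functions, this freedom lowers the exponent.

\begin{theorem}\label{thm:B}
Let $\beta\ge d$. There is a randomized algorithm that, given $d,n,\eta,\beta,\delta,w_0$, makes at most $3n$ gradient queries and outputs a point $Y$ such that for every regular $F$, every Borel set $A$ and every switching rule,
\[
\P_{\mathrm{rule}}(\tau_A\le n)\le\exp\bigl(Cd^{1/4}T\ell^5\bigr)\,\P(Y\in A)+\delta .
\]
\end{theorem}
Repeating the algorithm and keeping the output with the smallest value of $F$ gives item 3 of our contributions. In particular, we can remove the oracle for \eqref{eq:loose}.

\begin{corollary}\label{cor:phi}
Let $F$ be regular, $\beta\ge d$ and $\epsilon\le1$. Suppose $\Phi\ge0$ satisfies \eqref{eq:loose} outside $\cA_\epsilon$, its second and third derivatives have operator norm at most $M\ge1$, and $\Phi(w_0)\le\Phi_0$. Given only the numerical parameters and access to $F$ and $\nabla F$, one can find a point of $\cA_\epsilon$ with probability $0.99$ in $\exp(\tO(d^{1/4}(1+\Phi_0/\epsilon)))$ queries. The bound $M$ enters only through the hidden logarithms.
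\end{corollary}

The exponent in Theorem~\ref{thm:B} is optimal.

\begin{theorem}\label{thm:Blow}
Let $d\ge C$, $\beta=d$, $\eta=1/d$ and $C\log d\le T\le d^{3/4}$. There are a point $w_0$ and a finite family of regular functions with minimum $0$ such that:
\begin{enumerate}
\item for each function, a state-dependent rule reaches $\cA_{\epsilon_0}$ within $n$ steps with probability at least $0.99$;
\item any randomized algorithm that outputs a point of $\cA_{\epsilon_0}$ with probability $1/2$ for each function needs $\exp(cd^{1/4}T/\log^2d)$ queries, even if a query returns all derivatives at the queried point.
\end{enumerate}
\end{theorem}

\begin{remark}
For functions that are only smooth, our results place the black-box exponent between $1/4$ and $1/3$ and do not determine it. Our hard instances come with a successful state-dependent rule from $w_0$; we do not claim that they admit a global potential satisfying \eqref{eq:loose}. Finally, we use exact gradients and Gaussian noise, whereas Algorithm~2 of \citet{css} draws its noise from a sphere.
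\end{remark}

\begin{thebibliography}{99}\small
\bibitem[Altschuler and Chewi(2024)]{ac} J. Altschuler and S. Chewi. Shifted composition III: Local error framework for KL divergence. arXiv preprint, 2024.
\bibitem[Arnaudon et~al.(2006)]{atw} M. Arnaudon, A. Thalmaier and F.-Y. Wang. Harnack inequality and heat kernel estimates on manifolds with curvature unbounded below. \emph{Bull. Sci. Math.}, 130, 2006.
\bibitem[Cao et~al.(2004)]{cdp} F. Cao, L. Dinis and J. Parrondo. Feedback control in a collective flashing ratchet. \emph{Phys. Rev. Lett.}, 93, 2004.
\bibitem[Chen et~al.(2024)]{css} A. Y. Chen, A. Sekhari and K. Sridharan. Langevin dynamics: A unified perspective on optimization via Lyapunov potentials. arXiv:2407.04264, 2024.
\bibitem[Chen et~al.(2026)]{cclz} F. Chen, S. Chewi, J. Lu and M. S. Zhang. Sharp dimensional analysis of midpoint methods for Langevin sampling. arXiv:2610.06308, 2026.
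\bibitem[Davies(1987)]{davies} E. B. Davies. Explicit constants for Gaussian upper bounds on heat kernels. \emph{Amer. J. Math.}, 109, 1987.
\bibitem[Dvoretzky(1972)]{dv} A. Dvoretzky. Asymptotic normality for sums of dependent random variables. \emph{Proc. Sixth Berkeley Symp.}, 1972.
\bibitem[Fang et~al.(1997)]{fqg} H. Fang, M. Qian and G. Gong. An improved annealing method and its large-time behavior. \emph{Stochastic Process. Appl.}, 71, 1997.
\bibitem[Gao et~al.(2022)]{gxz} X. Gao, Z. Q. Xu and X. Y. Zhou. State-dependent temperature control for Langevin diffusions. \emph{SIAM J. Control Optim.}, 60, 2022.
\bibitem[Hajek(1988)]{hajek} B. Hajek. Cooling schedules for optimal annealing. \emph{Math. Oper. Res.}, 13, 1988.
\bibitem[Holley et~al.(1989)]{hks} R. Holley, S. Kusuoka and D. Stroock. Asymptotics of the spectral gap with applications to the theory of simulated annealing. \emph{J. Funct. Anal.}, 83, 1989.
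\bibitem[Landauer(1975)]{landauer} R. Landauer. Inadequacy of entropy and entropy derivatives in characterizing the steady state. \emph{Phys. Rev. A}, 12, 1975.
\bibitem[Li et~al.(2019)]{lwme} X. Li, D. Wu, L. Mackey and M. Erdogdu. Stochastic Runge--Kutta accelerates Langevin Monte Carlo and beyond. \emph{NeurIPS}, 2019.
\bibitem[Lyons and Zheng(1988)]{lz} T. Lyons and W. Zheng. A crossing estimate for the canonical process on a Dirichlet space and a tightness result. \emph{Ast\'erisque}, 157--158, 1988.
\bibitem[Shen and Lee(2019)]{sl} R. Shen and Y. T. Lee. The randomized midpoint method for log-concave sampling. \emph{NeurIPS}, 2019.
\bibitem[Smith and Thakurta(2022)]{st} A. Smith and A. Thakurta. Fully adaptive composition for Gaussian differential privacy. arXiv preprint, 2022.
\bibitem[Wang et~al.(2026)]{wlwz} T. Wang, X. Li, G. Wang and Z. Zhang. State-dependent temperature control in Langevin diffusions using numerical exploratory Hamiltonian-Jacobi-Bellman equations. arXiv:2603.17934, 2026.
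\end{thebibliography}

\appendix
\section{Setup for the Proofs}
This appendix develops the change of measure behind both upper bounds. Appendices~\ref{app:B} and~\ref{app:C} prove the results of Sections~\ref{sec:sched} and~\ref{sec:box}.

\subsection{Additional Notation and Helper Results}
Write $b=-\nabla F$, $\varphi(x)=x+\eta b(x)$ and $\varsigma^2=2\eta/\beta$. The \emph{kick} of a noisy step is $\varsigma\varepsilon_t$. The \emph{heat} of a set of steps is $\varsigma^2$ times the number of noisy steps in it.

\begin{lemma}\label{lem:stab}
Let $x_{j+1}=\varphi(x_j)+g_j$ and $x'_{j+1}=\varphi(x'_j)+g'_j$, and put $\Delta_j=x_0-x_0'+\sum_{i<j}(g_i-g_i')$. If $j\eta\le1$, then $|x_j-x'_j-\Delta_j|\le3\eta\sum_{i<j}|\Delta_i|$.
\end{lemma}
\begin{proof}
The left side $r_j$ satisfies $r_j\le\eta\sum_{i<j}(r_i+|\Delta_i|)$. Apply Gr\"onwall's inequality.
\end{proof}

The next device is standard for martingales \citep{dv} and in differential privacy \citep{st}.

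\begin{lemma}\label{lem:complete}
Let $p_i\in\R^q$ be $\cF_i$-measurable for $t\le i<t'$, and fix $\Sigma\succeq0$. After enlarging $\cF_{t'}$ by independent randomness, there is an $\cF_{t'}$-measurable $G\sim\cN(0,\Sigma\otimes I_d)$, independent of $\cF_t$, which equals $\sum_ip_i\otimes\varepsilon_i$ whenever $\sum_ip_ip_i^\top=\Sigma$.
\end{lemma}
\begin{proof}
Set $p_i$ to zero from the first index at which $\sum_{j\le i}p_jp_j^\top\not\preceq\Sigma$. This is a predictable modification. To the resulting sum, add a fresh Gaussian with covariance $(\Sigma-\sum_ip_ip_i^\top)\otimes I_d$. For each vector $u$, the process $\exp(\mathrm i\langle u,\text{partial sum}\rangle+\frac12u^\top(\text{accumulated covariance})u)$ is a bounded martingale. The final covariance is $\Sigma\otimes I_d$, which identifies the conditional characteristic function of $G$.
\end{proof}

In particular, for each interval of steps and each $V$, there are i.i.d.\ $\cN(0,\varsigma^2I_d)$ vectors $\gamma_1,\dots,\gamma_V$, independent of the history before the interval, which are the rule's kicks in that interval whenever it makes exactly $V$ of them. We call these the \emph{kick list} and put $W_i=\gamma_1+\dots+\gamma_i$.

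\subsection{Steering a Simulation}
Cut the run into \emph{blocks} of at most $\lfloor1/\eta\rfloor$ steps. Fix a block, renumber its steps $0,\dots,m-1$, and condition on the history before it.

Fix $\vartheta\in(0,1]$. A sequence $a\in\{0,1\}^m$ with last noisy step $t^*$ determines \emph{windows} $[t_k,t_{k+1})$, where $0=t_0<\dots<t_J=t^*<t_{J+1}=t^*+1$, as follows. Write $m_k=t_{k+1}-t_k$ and $h_k=\eta m_k$. Let $v_k$ be the heat of window $k$, and put $R_k=\sum_{i\ge k}v_i$ and $q_k=v_k/R_k$. Working from right to left, make each window $k<J$ as long as possible subject to
\begin{equation}\label{eq:win}
h_k\le\vartheta,\qquad v_k\le\vartheta R_{k+1},
\end{equation}
and make it a single step if even one step violates \eqref{eq:win}. The union of two adjacent windows before $t^*$ violates \eqref{eq:win}. Since the block lasts time at most $1$ and $R_0/R_J\le n$, we get
\begin{equation}\label{eq:count}
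J\le C\ell/\vartheta,\qquad\textstyle\sum_kq_k\le1+\log n .
\end{equation}

A \emph{program} records the windows and heats of some sequence $a$. For each window it also records a matrix $\Sigma_k\succeq0$ with top left entry $v_k$, and a map $\Psi_k(x,G)$. Here $G\sim\cN(0,\Sigma_k\otimes I_d)$ is a tuple of vectors, and we call its first entry $\xi$. For $\alpha\in\R^d$, let $G\oplus\alpha$ be the tuple obtained by adding $(\Sigma_k)_{i1}\alpha$ to the $i$th entry. We require $\Psi_k(x,G)=\varphi(x)+\xi$ on single-step windows, and on all windows
\begin{equation}\label{eq:tilt}
|\Psi_k(x,G\oplus\alpha)-\Psi_k(x,G)-v_k\alpha|\le3h_kv_k|\alpha| .
\end{equation}
To \emph{execute} a program, start at $w_0$, apply the $\Psi_k$ with independent inputs, and finish the block by gradient descent. The empty program, which corresponds to $a\equiv0$, is gradient descent throughout.

Let $\Theta$ be a finite set of programs. For each $\theta\in\Theta$, we will use Lemma~\ref{lem:complete} to construct inputs $G_k$ on the probability space of the rule, each $\cF_{t_{k+1}}$-measurable and independent of $\cF_{t_k}$. The \emph{steered run} of $\theta$ is
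\[
Y_0=w_0,\qquad\alpha_k=\frac{\varphi^{m_k}(w_{t_k})-\varphi^{m_k}(Y_k)}{R_k},\qquad Y_{k+1}=\Psi_k(Y_k,G_k\oplus\alpha_k),
\]
again finished by gradient descent. Let $X_k^\circ$ be the point obtained by running window $k$ from $Y_k$ with the rule's actual noise terms $a_t\varsigma\varepsilon_t$. Put $e_k=w_{t_k}-Y_k$.

We call $\theta$ \emph{$B$-accurate} if it has the windows and heats of the realized sequence, each $\xi_k$ is the realized total noise in window $k$, and on the windows of more than one step we can write $X_k^\circ-\Psi_k(Y_k,G_k)=E_k+E_k'$ with
\begin{equation}\label{eq:acc}
\langle e_k,E_k\rangle\le0,\qquad|E_k|\le B\sqrt{v_k},\qquad\sum_k\frac{|E_k'|}{\sqrt{R_{k+1}}}\le B\ell .
\end{equation}

\begin{lemma}\label{lem:steer}
Let $\delta'=\delta/(4n^2)$ and $B\ge1$. Suppose that in every block, with conditional probability at least $1-\delta'$, some $\theta\in\Theta$ is $B$-accurate, and that $\log|\Theta|\le B^2\ell^3$. Draw $t$ uniformly from $\{0,\dots,n\}$, cut the first $t$ steps into blocks, and execute an independent uniformly random program in each. The endpoint $Y$ satisfies
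\[
\P_{\mathrm{rule}}(\tau_A\le n)\le\exp(CB^2\ell^3T)\,\P(Y\in A)+\delta .
\]
\end{lemma}
\begin{proof}
\emph{The shift is small.} Let $\theta$ be $B$-accurate. Put $f_k=|e_k|/\sqrt{R_k}$ and $\tilde e_k=R_k\alpha_k$. Lemma~\ref{lem:stab} gives $|\tilde e_k-e_k|\le3h_k|e_k|$ and $|w_{t_{k+1}}-X_k^\circ-e_k|\le3h_k|e_k|$.

On a single-step window, $e_{k+1}=(1-q_k)\tilde e_k$ exactly. Hence $f_{k+1}\le(1+3h_k)f_k$ if $k<J$. Since $q_J=1$, we also get $e_{J+1}=0$, so the steered run ends exactly at $w_m$.

On a longer window, \eqref{eq:tilt} gives $e_{k+1}=(1-q_k)e_k+E_k+E_k'+O(h_k|e_k|)$. Using $R_{k+1}=(1-q_k)R_k\ge R_k/2$ and \eqref{eq:acc},
\[
f_{k+1}\le(1+Ch_k)\sqrt{f_k^2+2B^2q_k}+|E'_k|/\sqrt{R_{k+1}} .
\]
Since $f_0=0$ and $\sum_kh_k\le1$, induction gives $f_k\le C\bigl(B\sqrt{\sum_iq_i}+B\ell\bigr)\le CB\ell$. Therefore
\[
\mathcal I^\theta:=\sum_kv_k|\alpha_k|^2\le16\sum_kq_kf_k^2\le CB^2\ell^3 .
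\]

\emph{Change of measure.} Fix any $\theta$, and let $L^\theta=\exp(-\sum_k\langle\alpha_k,\xi_k\rangle-\mathcal I^\theta/2)$. Each $\alpha_k$ is $\cF_{t_k}$-measurable. So under the measure $L^\theta\,d\P$, the tuples $G_k\oplus\alpha_k$ are independent with laws $\cN(0,\Sigma_k\otimes I_d)$. Under this measure, the endpoint $Y^\theta$ of the steered run has the law $Q^\theta$ of an ordinary execution.

The variable $e^{-\mathcal I^\theta}/L^\theta$ has mean one. By Markov's inequality, with probability at least $1-\delta'$ it is at most $|\Theta|/\delta'$ for all $\theta$. Let $\mathcal G$ be the event that this holds and that an accurate program exists. For every function $g\ge0$,
\[
\E[g(w_m)\mathbf 1_{\mathcal G}]\le e^{CB^2\ell^3}\frac{|\Theta|}{\delta'}\sum_\theta\E[L^\theta g(Y^\theta)]\le e^{CB^2\ell^3}\frac1{|\Theta|}\sum_\theta Q^\theta g .
\]

\emph{Composition.} For each $t$, iterate this inequality over the at most $3T$ blocks. The excluded events have total probability at most $2n\delta'$. Summing the resulting bounds on $\P(w_t\in A)$ over $0\le t\le n$ proves the lemma.
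\end{proof}

\section{Proofs for Section~\ref{sec:sched}}\label{app:B}
\subsection{Proof of Theorem~\ref{thm:A}}
Fix a starting point $x$, an interval of $m\le1/\eta$ steps, and a kick list of length $V\ge1$. Put $v=V\varsigma^2$. For a schedule $a$ with $V$ noisy steps, let $X^a$ be the run from $x$ that uses $\gamma_i$ at its $i$th noisy step.

Fix a large constant $M$. In the next two lemmas, $C$ may depend on $M$. By Gaussian concentration, the event
\[
\mathcal B=\bigl\{|W_j-W_i|\le C\ell\varsigma\sqrt{d(j-i)}\ \text{ for all }i<j\bigr\}
\]
fails with probability at most $\frac12e^{-Md\ell^2}$. On $\mathcal B$, all these increments are at most $\omega:=C\ell\sqrt{dv}$.

\begin{lemma}\label{lem:davies}
Fix a schedule $a$ and $\kappa$-Lipschitz functions $f_t:\R^d\to\R$. Let $\mathcal S=\sum_t[f_t(X^a_{t+1})-f_t(\varphi(X^a_t))]$. Then for $r\ge0$,
\[
\P\bigl(\mathcal S>\kappa\omega+\kappa r\sqrt v,\ \mathcal B\bigr)\le e^{Cd\ell-r^2/2}.
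\]
\end{lemma}
\begin{proof}
Let $P_s=e^{s\Delta/2}$, and let $f$ be bounded and $\kappa$-Lipschitz. For $u_s=P_s(e^f\phi)$,
\[
\frac d{ds}\int e^{-2f}u_s^2=\int e^{-2f}\bigl(2u_s\langle\nabla f,\nabla u_s\rangle-|\nabla u_s|^2\bigr)\le\kappa^2\int e^{-2f}u_s^2 .
\]
Hence $e^{-f}P_se^f$ has norm at most $e^{\kappa^2s/2}$ on $L^2(dx)$. This is Davies' estimate, and it extends to unbounded $f$ by truncation. Also, $\phi\mapsto\phi\circ\varphi$ has norm at most $(1-\eta)^{-d/2}\le e^{\eta d}$.

Only noisy steps contribute to $\mathcal S$. On $\mathcal B$ the first contributes at most $\kappa\omega$; call the remaining sum $\mathcal S'$. After the first kick, the iterate has a Gaussian density with $L^2$ norm at most $\varsigma^{-d/2}$. On $\mathcal B$, Lemma~\ref{lem:stab} places $X_m^a$ in the ball of radius $4\omega$ around $\varphi^m(x)$. The indicator of this ball has $L^2$ norm at most $(8\omega)^{d/2}$. By the Markov property, $\E[e^{\lambda\mathcal S'}\mathbf 1\{X^a_m\in\text{ball}\}]$ is the inner product of the density with a product of the above operators applied to the indicator. It is therefore at most
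\[
e^d(8\omega/\varsigma)^{d/2}e^{\lambda^2\kappa^2v/2}\le e^{Cd\ell+\lambda^2\kappa^2v/2}.
\]
Apply Markov's inequality and optimize over $\lambda$.
\end{proof}

To \emph{pack} a schedule at scale $h$, cut the interval into cells of $\lceil h/\eta\rceil$ steps, the last possibly shorter, and move the noisy steps of each cell to its end. Call the result $\pi_ha$. There are at most $\lceil1/h\rceil$ cells, so $\pi_h$ takes at most $(n+1)^{\lceil1/h\rceil}$ values.

\begin{lemma}\label{lem:pack}
Let $0<h\le1$. With probability at least $1-e^{-Md\ell^2}$, every schedule $a$ with $V$ noisy steps satisfies
\[
|X^a_m-X^{\hat a}_m|\le C\ell(h\sqrt d+1)\sqrt v,\qquad\text{where }\hat a=\pi_h\pi_{1/d}a .
\]
\end{lemma}
\begin{proof}
Consider two schedules $a,\bar a$, with $N(s),\bar N(s)$ noisy steps before step $s$. Put $Z_s=X^a_s-W_{N(s)}$. Subtracting the two recursions and applying Gr\"onwall's inequality gives
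\[
|X^a_m-X_m^{\bar a}|\le3\max_j|D_j|,\qquad D_j=\eta\sum_{s<j}\bigl[b(X^a_s)-b(Z_s+W_{\bar N(s)})\bigr].
\]

First take $\bar a=\pi_{1/d}a$. The counts agree at the first step of each cell, so at most $1/(d\eta)$ steps of a cell contribute. There are at most $d$ cells. On $\mathcal B$, the Cauchy--Schwarz inequality gives, for every $a$,
\[
|D_j|\le\frac1d\sum_{\text{cells}}C\ell\sqrt{d\cdot\text{heat of the cell}}\le C\ell\sqrt v .
\]

Next fix $a$ among the at most $(n+1)^d$ values of $\pi_{1/d}$, and take $\bar a=\pi_ha$. For each $s$ there is an $s'\le s$ in the same cell with $N(s')=\bar N(s)$, and $\eta(s-s')\le h$. On $\mathcal B$, Lemma~\ref{lem:stab} shows that $\varphi^{s-s'}(X^a_{s'})$ is within $3h\omega$ of $Z_s+W_{\bar N(s)}$. So $D_j$ is within $3h\omega$ of
\[
\eta\sum_{s<j}\bigl[b(X^a_s)-b(\varphi^{s-s'}(X^a_{s'}))\bigr]=\sum_t\bigl[g_t(X^a_{t+1})-g_t(\varphi(X^a_t))\bigr],\qquad g_t=\eta\sum_{s<j:\ s'\le t<s}b\circ\varphi^{s-t-1}.
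\]
The identity follows by telescoping over $s'\le t<s$. Each $g_t$ is deterministic and has at most $h/\eta$ terms, so it is $3h$-Lipschitz. Apply Lemma~\ref{lem:davies} to $\langle u,g_t\rangle$ with $r=C\ell\sqrt d$. Take a union bound over $a$, over $j$, and over $u$ in a $1/2$-net of the unit sphere with at most $5^d$ points. This gives $|D_j|\le C\ell h\sqrt{dv}$ with the stated probability.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:A}]
Take $\vartheta=1$ and $h=d^{-1/3}$. A program records windows, heats, and for each window a schedule with that heat, packed at scale $h$. Its input $G_k$ consists of $\xi=\sum_i\gamma_i$ and the kick list, and $\Psi_k$ runs the recorded schedule with those kicks. The shift $\oplus\alpha$ adds $\varsigma^2\alpha$ to every kick, so \eqref{eq:tilt} follows from Lemma~\ref{lem:stab}. By \eqref{eq:count}, $\log|\Theta|\le C\ell^2/h\le Cd\ell^2$.

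For each $\theta$ and $k$, the kick list is independent of the steered point $Y_k$. Apply Lemma~\ref{lem:pack} with $x=Y_k$. For a large enough constant $M$, its conclusion holds for all $\theta$ and $k$ with probability at least $1-\delta'$.

On this event, take the program that has the realized windows and heats and records $\hat a$ in each window. Set $E_k=0$. By Lemma~\ref{lem:pack} and \eqref{eq:win}, $|E'_k|\le C\ell d^{1/6}\sqrt{R_{k+1}}$. As $J\le C\ell$, this program is $B$-accurate with $B=C\ell d^{1/6}$. Finally, executing the random programs of Lemma~\ref{lem:steer} amounts to running a random schedule whose law depends only on $d,n,\eta$. Extend it by zeros to length $n$ to obtain $\mathsf S$.
\end{proof}

\subsection{A Common Construction for the Lower Bounds}\label{app:piston}
In the lower bound proofs, $\ell=\log d$, $\beta=d$ and $\eta=1/d$. Each $o(1)$ is as $d\to\infty$, uniformly in $T$ and in all indices.

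We will construct functions $U$ with minimum $-5/4$. Their gradients and Hessians will be $O(1)$, and their Hessians will be $O(\sqrt d)$-Lipschitz in Frobenius norm. Fix $\epsilon_0\le1/6$ so small that $F=\epsilon_0(U+5/4)$ is regular. Then $\cA_{\epsilon_0}=\{U\le-1/4\}$. We measure time so that a step lasts $\eta'=\epsilon_0/d$. The drift is then $-\nabla U$, and the run lasts $\epsilon_0T$.

Fix the following smooth functions.
\begin{itemize}
\item $S$ is nondecreasing, with $S=0$ on $(-\infty,0]$ and $S=1$ on $[1,\infty)$.
\item $\Gamma$ has $-1\le\Gamma'\le0$, with $\Gamma'=-1$ on $(-\infty,2]$ and $\Gamma=0$ on $[9/4,\infty)$.
\item $\Lambda$ is nondecreasing on $[0,\infty)$, equal to $s^2$ on $[0,1]$ and to $5/4$ on $[2,\infty)$. Put $\Lambda_r(s)=S(s/r-1)\Lambda(s)$, which vanishes for $s\le r$. For $r\le1/2$, its first two derivatives are $O(1)$ and its third is $O(1/r)$.
\item $\psi(s)=1+\cos\pi s$, which has wells at $\pm1$.
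\end{itemize}
Given $h$ with $d^{-1/3}\le h=o(1)$, put $K=\lfloor\epsilon_0T/(30h)\rfloor$ and $y_1=20Kh$. The coordinates are a \emph{clock} $y\in\R$, at most $K+1\le d/10$ further coordinates, and a vector $z$ containing all the rest. Define
\[
U_0=\Gamma(y-y_1)+\sqrt{1+|z|^2}-1,\qquad\Pi(z)=S\Bigl(\frac{|z|^2-1}h\Bigr),\qquad\chi_j(y)=S'(y/h-20j+2).
\]
For $1\le j\le K$, \emph{slot} $j$ is the set $20(j-1)h\le y<20jh$. It contains \emph{zone} $j$, the set $(20j-2)h\le y\le(20j-1)h$, which supports $\chi_j$.

The function $U_0$ has the required derivative bounds. We will add one \emph{coupling term} for each zone. Each is $O(h^2)$ times a function, with bounded derivatives, of $y/h$, $(|z|^2-1)/h$ and at most two other coordinates divided by $h$. It varies with $z$ only where $1\le|z|^2\le2$. Its gradient is therefore $O(h)$ and its Hessian is $O(1)$. The Hessian is a matrix of bounded rank plus a multiple of the identity on $z$. These two parts have Frobenius Lipschitz constants $O(1/h)$ and $O(\sqrt d)$, as required.

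Given a \emph{command} $\mathrm{cmd}(w)\in\{\pm1\}$, our rule adds noise at $w_0$, and otherwise exactly when
\[
-2\le y<y_1\quad\text{and}\quad|z|^2<1+2h\,\mathrm{cmd}(w).
\]
For $y<0$ the command is $+1$.

\begin{lemma}\label{lem:piston}
Suppose the run starts with $z=0$ and $y\le-2$, and $U-U_0$ exerts a force $o(1)$ on $y$ and $z$ while $y<y_1$. Let $\nu=C\sqrt{\ell/d}$. With probability $1-o(1)$, the following hold until $y$ reaches $y_1$.
\begin{enumerate}
\item[(a)] Over any time interval of length $\Delta$, each coordinate outside $z$ accumulates noise at most $\nu\sqrt\Delta$, and $y$ advances by $(1+o(1))\Delta+o(h)$. The visits to zone $j$ lie in an interval of length $2h$, and $\eta'\sum_t\chi_j(y_t)=(1+o(1))h$.
\item[(b)] We have $|z|^2\le2$. If the command equals $\sigma$ from the first time $y\ge(20j-19)h$ until the first time $y\ge20jh$, then $\Pi(z)=(1+\sigma)/2$ at every visit to zone $j$.
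\end{enumerate}
\end{lemma}
\begin{proof}
The noise increments are conditionally Gaussian with variance $O(\eta'/d)$, and $n\le d^2$. A union bound gives the first claim of (a). The claim about $y$ follows because its drift is $1+o(1)$ and $\nu^2=o(h)$. The last claim is a Riemann sum for $\int\chi_j=h$.

Expand one step of $|z|^2$. Its term linear in $\varepsilon_t$ is present only when $|z|^2\le2$, so it obeys the same bound $\nu\sqrt\Delta$. With probability $1-o(1)$, the $z$-part of every $\varepsilon_t$ has squared norm in $[d/2,2d]$. The remaining terms then increase $|z|^2$ at speed at least $1/\epsilon_0-5\ge1$ when the noise is on. They decrease it at speed at least $1$ when the noise is off and $0.9\le|z|^2\le2$.

We use the following observation, here and below. If a quantity has noise at most $\nu\sqrt\Delta$, and drifts back at speed at least $\kappa$ whenever it is beyond some level, then it overshoots that level by at most one step plus
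\begin{equation}\label{eq:trap}
\max_\Delta(\nu\sqrt\Delta-\kappa\Delta)=\nu^2/(4\kappa).
\end{equation}
For $|z|^2$ this overshoot is $o(h)$. So $|z|^2$ enters $[1-3h,1+3h]$ before $y$ reaches $0$, and stays there. Once the command is constant, $|z|^2$ comes within $o(h)$ of $1+2h\sigma$ in time $6h$ and remains there. The clock needs time about $17h$ to reach the zone, which proves (b).
\end{proof}

In both constructions, once $y\ge y_1$, the other terms push $y$ only forward and do not act on $z$. So the noise stays off, $y\ge y_1+2$ after time $3$, and $U_0\le1/2$ after a further time $\ell$. The clock will start at $y\ge-10\ell$, so all this takes time at most $21Kh+13\ell$. This is at most $\epsilon_0T$ when $T\ge C\ell$.

\subsection{Proof of Theorem~\ref{thm:Alow}}
Take $h=d^{-1/3}$, so that $Kh^2\le1/30$. The further coordinates are a \emph{score} $u\in\R$ and \emph{challenges} $x\in\R^K$. With $u_1=Kh^2/4$, let
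\begin{align*}
U={}&U_0+h^2\sum_j\psi(x_j/h)-S(y-y_1)\Lambda_h(u-u_1)\\
&-h^2\sum_j\chi_j(y)\,(2\Pi(z)-1)\sin\Bigl(\frac{\pi x_j}{2h}\Bigr)\sin\Bigl(\frac uh+\frac{j\pi}2\Bigr).
\end{align*}
The first sum has gradient $O(h\sqrt K)$ and a diagonal, $O(1/h)$-Lipschitz Hessian. The term with $\Lambda_h$ depends on two coordinates. So $U$ has the required derivative bounds. Its minimum is $-5/4$, and $U\ge0$ wherever $u\le u_1$. Start at $y=-10\ell$ with all other coordinates zero.

\paragraph{The rule succeeds.} In slot $j$, let the command be the sign of $x_j\cos(u/h+j\pi/2)$. With probability $1-o(1)$, the first kick gives $d^{-3}\le|x_j|\le h/2$ for every $j$. The noise is then off until $y\ge-2$, and gradient descent brings each $x_j$ to $\pm h+o(h)$. It stays there through slot $j$. Indeed, the well confines it by \eqref{eq:trap}, since $\nu=o(h)$, and its coupling term moves it by only $O(h^2)$.

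Over any two slots, $u/h$ changes by $O(h+\nu/\sqrt h)=O(h\sqrt\ell)$. Let $\phi_j$ be its value when $y$ first reaches $(20j-19)h$. If $|\cos(\phi_j+j\pi/2)|\ge1/\ell$, the command is constant for the rest of the slot. By Lemma~\ref{lem:piston}, the drift in zone $j$ then moves $u$ by
\[
h^2\bigl(|\cos(\phi_j+j\pi/2)|+o(1)\bigr).
\]
Otherwise the drift moves $u$ by $o(h^2)$, so the same formula holds. As $|\cos\phi|+|\sin\phi|\ge1$, two consecutive zones contribute at least $(1-o(1))h^2$. The total noise in $u$ is at most $\nu\sqrt T=o(Kh^2)$. Hence $u\ge Kh^2/3\ge u_1+2h$ when $y$ reaches $y_1$.

From then on $u$ does not decrease. Once $y\ge y_1+1$, each step multiplies $u-u_1$ by $1+2\eta'$ until it exceeds $1$, which takes time at most $\ell$. At the end, $U\le1/2+2Kh^2-1\le-1/4$.

\paragraph{Every schedule fails.} Fix $(a_t)\in[0,1]^n$ and extend it by zeros. For $\sigma\in\{\pm1\}^K$, the reflection $x_j\mapsto\sigma_jx_j$ fixes $w_0$ and preserves the law of the noise. Its only effect on $U$ is to multiply the $j$th coupling term by $\sigma_j$. So the success probability is unchanged if we insert independent uniform signs $\sigma_j$ into these terms. Success requires $u>u_1$ at some step, and until then the term with $\Lambda_h$ is inactive. We may therefore delete that term and bound $\P(\max_tu_t>u_1)$.

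Consider two events that depend only on the noise. The first is that the accumulated noise in $u$ never exceeds $u_1/2$. It fails with probability at most $\exp(-u_1^2d/(16T))\le e^{-cT/h}$. The second is that the noise in $y$ is at most $h/10$ over every interval of length at most $3h$. It fails with probability at most $Cn^2e^{-chd}\le e^{-cT/h}$, using $T\le d^{1/3}$. Condition on any noise sequence for which both hold.

For every $\sigma$, the clock now advances by $\Delta\pm h/9$ in any time $\Delta\le3h$ while $y\le y_1+1$. Let $t_j$ be the first step with $y\ge(20j-2)h$. The state at $t_j$ depends only on $\sigma_1,\dots,\sigma_{j-1}$. In the next $\lfloor2h/\eta'\rfloor$ steps, the clock leaves zone $j$ for good and touches no other zone. The drift in $u$ during these steps sums to
\[
I_j=\sigma_j\eta'\sum_tg_j(w_t),
\]
where $g_j$ does not depend on $\sigma$, is bounded by $Ch$, and is $C$-Lipschitz. Thus $|I_j|\le Ch^2$.

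The drifts for $\sigma_j=1$ and $\sigma_j=-1$ differ by $O(h)$, so by Lemma~\ref{lem:stab} the two runs stay within $Ch^2$ of each other during these steps. Hence $|\E[I_j\mid\sigma_1,\dots,\sigma_{j-1}]|\le Ch^3$. By the maximal Azuma--Hoeffding inequality, all partial sums of the $I_j$ are at most $Kh^2/10$, except with probability $e^{-cK}$. In that case $u_t\le Kh^2/8+Kh^2/10+Ch^2<u_1$ for all $t$. Since $K\ge cT/h$, the theorem follows. \qed

\section{Proofs for Section~\ref{sec:box}}\label{app:C}
\subsection{Proof of Theorem~\ref{thm:B}}
Here again $\ell=\log(nd/\delta)$. Take $\vartheta=h=d^{-1/4}$.

\paragraph{The programs.} Number the steps of window $k$ from $0$, and let $M_j=\sum_{i<j}a_i\varsigma\varepsilon_i$. For a \emph{mark} $s\in\{0,\dots,m_k-1\}$, consider
\[
(\xi,\zeta,\bar\zeta)=\Bigl(M_{m_k},\ M_s,\ \frac1{m_k}\sum_{j<m_k}M_j\Bigr)=\sum_ip_i\otimes\varepsilon_i,\qquad p_i=a_i\varsigma\Bigl(1,\ \mathbf 1_{i<s},\ \frac{m_k-1-i}{m_k}\Bigr).
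\]
A program records the windows, the heats, a mark in each window, and the matrices $\Sigma_k=\sum_ip_ip_i^\top$. Let $\Theta$ contain all records arising from some sequence $a$ and some marks. The entries of $m_k^2\Sigma_k/\varsigma^2$ are integers in $[0,n^3]$, so $\log|\Theta|\le C\ell^2/h$ by \eqref{eq:count}. With $x_j=\varphi^j(x)$ and $\kappa=1/(d\ell)$, define
\[
\Psi_k(x,G)=x_{m_k}+\xi+h_k\Bigl[b(x_s+\zeta)-b(x_s)+\frac{b(x+\kappa(\bar\zeta-\zeta))-b(x)}\kappa\Bigr].
\]
This costs at most $m_k+2$ gradient queries. On a single-step window $\zeta=\bar\zeta=0$. The entries of $\Sigma_k$ lie in $[0,v_k]$, which gives \eqref{eq:tilt}.

Construct the inputs $G_k$ by Lemma~\ref{lem:complete}. Each choice of marks determines one program that is \emph{consistent} with the run, meaning that it records the realized windows and matrices. For a consistent program, each $G_k$ is the realized triple.

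\paragraph{The nonlinear remainder.} Fix $\theta$ and a window of more than one step. Put $x=Y_k$, $H=\nabla b(x)$ and
\[
r_j(g)=b(x_j+g)-b(x_j)-Hg .
\]
We have $|x_j-x|\le h$ and $v_k\le2h/\beta\le2h/d$. Let $g\sim\cN(0,uI_d)$ with $u\le v_k$. Regularity makes $\Delta F$ a $d$-Lipschitz function, so the heat equation gives $|\E r_j(g)|\le du/2$. The Gaussian Poincar\'e inequality gives
\[
\E|r_j(g)-\E r_j(g)|^2\le u\,\E\|\nabla b(x_j+g)-H\|_{\mathrm F}^2\le ud\,(h+\sqrt{du})^2 .
\]
Together these show $\E|r_j(g)|\le C\sqrt{dhv_k}$.

The map $r_j$ is $2$-Lipschitz, and the kick list of the window is independent of $Y_k$. Apply Gaussian concentration to $|W_i|$ and $|r_j(W_i)|$, with deviation $C\ell\sqrt{v_k/h}$, and note that $1/h\le dh$. A union bound over $\theta,k,i,j$ shows that with probability at least $1-\delta'$, every consistent program satisfies
\begin{equation}\label{eq:rem}
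|M_j|\le\omega:=C\ell\sqrt{dv_k},\qquad|r_j(M_j)|\le C\ell\sqrt{dhv_k}\qquad\text{for all }k,j .
\end{equation}

\paragraph{Accuracy.} Assume \eqref{eq:rem}, and let $\bar r$ be the average of $r_j(M_j)$ over $j<m_k$. By Lemma~\ref{lem:stab}, the $j$th iterate from $x$ with the actual noise is within $3h\omega$ of $x_j+M_j$. Therefore
\[
X_k^\circ=x_{m_k}+\xi+h_k(\bar r+H\bar\zeta)+O(h_kh\omega).
\]
The difference quotient in $\Psi_k$ is within $2\kappa\sqrt d\,\omega^2\le Ch\omega$ of $H(\bar\zeta-\zeta)$, so
\[
\Psi_k(x,G_k)=x_{m_k}+\xi+h_k(r_s(M_s)+H\bar\zeta)+O(h_kh\omega).
\]
Set $E_k=h_k(\bar r-r_s(M_s))$, and let $E_k'$ be the rest of the difference. Since $h^{3/2}\sqrt d=d^{1/8}$ and $v_k\le hR_{k+1}$,
\[
|E_k|\le C\ell d^{1/8}\sqrt{v_k},\qquad|E_k'|\le Ch_k\ell d^{1/8}\sqrt{R_{k+1}} .
\]
Among consistent programs, $Y_k$ depends only on the marks of earlier windows. Given those marks, $E_k$ averages to zero over $s$. We can therefore choose the marks in order so that $\langle e_k,E_k\rangle\le0$ in every window. The resulting program is $B$-accurate with $B=C\ell d^{1/8}$, and Lemma~\ref{lem:steer} completes the proof. \qed

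\subsection{Proof of Corollary~\ref{cor:phi}}
Use the rule that adds noise exactly when $\Delta\Phi(w_t)<0$. Outside $\cA_\epsilon$, a third-order Taylor expansion, together with $|\nabla F|\le1$, $\beta\ge d$ and \eqref{eq:loose}, gives
\[
\E[\Phi(w_{t+1})\mid\cF_t]\le\Phi(w_t)-\eta\epsilon+CM\eta^{3/2}.
\]
Take $\eta=c(\epsilon/M)^2$. Optional stopping yields $\E\tau_{\cA_\epsilon}\le2\Phi_0/(\eta\epsilon)$. So the rule succeeds with probability at least $1/2$ within $n=\lceil(1+4\Phi_0/\epsilon)/\eta\rceil$ steps. Apply Theorem~\ref{thm:B} with $\delta=1/4$, repeat the algorithm, and return the best output. \qed

\subsection{Proof of Theorem~\ref{thm:Blow}}
We use the setup of Appendix~\ref{app:piston}, with $h=\ell^2d^{-1/4}$ and $r=\ell/\sqrt d$. Then $2r\le h^2$, $\nu=o(r)$ and $r^2K\le1/30$. The further coordinates are \emph{registers} $u\in\R^K$. For $\sigma\in\{\pm1\}^K$, let
\begin{align*}
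U^\sigma={}&U_0+(1-S(y-y_1))\,r^2\sum_j\psi(u_j/r)-2r\sum_j\chi_j(y)\Pi(z)\sin(u_j/h)\\
&-S(y-y_1-1)\,S\Bigl(\frac{4\langle u,\sigma\rangle}{|u|\sqrt K}-2\Bigr)\Lambda_{r\sqrt K/4}(|u|).
\end{align*}
The sum $r^2\sum_j\psi(u_j/r)$ and its gradient are $O(1)$, and its Hessian is diagonal, bounded and $O(1/r)$-Lipschitz. The last term has bounded first and second derivatives. Its third derivative has operator norm $O(1/(r\sqrt K))$, and it depends on $K+1$ coordinates. So its Hessian is $O(1/r)$-Lipschitz in Frobenius norm. As $1/r\le\sqrt d$, the required derivative bounds hold. The minimum is $-5/4$, and $U^\sigma\ge0$ wherever the last term vanishes. Start at $y=-2$, $z=0$, $u=-r\mathbf 1$.

\paragraph{The rule succeeds.} In slot $j$, let the command be $\sigma_j$. By \eqref{eq:trap}, $u_j=-r+o(r)$ until the clock reaches zone $j$. The visits to that zone span time at most $2h$, during which the well and the noise move $u_j$ by $o(r)$. The coupling force on $u_j$ is $(2r/h)\chi_j(y)\Pi(z)\cos(u_j/h)$, and $u_j/h=o(1)$. By Lemma~\ref{lem:piston}, it moves $u_j$ by $(1+\sigma_j)r+o(r)$. Applying \eqref{eq:trap} again, $u_j=\sigma_jr+o(r)$ for every $j$ when $y$ reaches $y_1$.

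Until $y\ge y_1+1$, the wells only move $u$ towards $r\sigma$. After that, only the last term acts on $u$. Its angular factor equals $1$ near the direction of $u$, so $u$ moves radially outward. Once $y\ge y_1+2$, each step multiplies $u$ by $1+2\eta'$ until $|u|\ge1$, which takes time at most $\ell$. At the end, $U^\sigma\le1/2-1<-1/4$.

\paragraph{Every algorithm needs many queries.} Consider the cone
\[
\mathcal C_\sigma=\bigl\{w:\ u\ne0,\ \langle u,\sigma\rangle\ge\tfrac12|u|\sqrt K\bigr\}.
\]
It contains $\cA_{\epsilon_0}$. Near any point outside it, $U^\sigma$ coincides with the function $U^*$ obtained by deleting the last term, and $U^*$ does not depend on $\sigma$.

Fix the internal randomness of an algorithm making $Q$ queries, and run it on $\epsilon_0(U^*+5/4)$. Its queries and output are $Q+1$ points that do not depend on $\sigma$. If none lies in $\mathcal C_\sigma$, the algorithm behaves identically on $\epsilon_0(U^\sigma+5/4)$ and fails. For uniform $\sigma$, Hoeffding's inequality puts any fixed point in $\mathcal C_\sigma$ with probability at most $e^{-K/8}$. The average success probability is therefore at most $(Q+1)e^{-K/8}$. Since $K\ge cd^{1/4}T/\log^2d$, the theorem follows. \qed

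\end{document}
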